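# A two-speed proof of the convergence rate estimate for the gradient differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $x(t)$ solves $x'(t)\in-\partial f(x(t))$, where $f$ is a proper, lower semicontinuous, convex function on a real Hilbert space. We give a short, self-contained proof of the estimate of Brézis and Güler,
$$f(x(t))-f(u)\le \frac{\|u-x(0)\|^2-\|u-x(t)\|^2}{2t}-\frac t2\|\partial f^0(x(t))\|^2 ,$$
for every point $u$ and every $t>0$. Here $\partial f^0$ denotes the subgradient of least norm, and $f(x(0))$ may be infinite. The proof applies the subgradient inequality to two copies of the trajectory that run at different speeds. It does not use the energy identity, the monotonicity of the slope, right differentiability of the trajectory, or any approximation scheme. The smoothing property $\partial f(x(t))\ne\emptyset$ is obtained along the way. When $f$ has a minimizer, we also recover Güler's integral bound on the objective gap and the rate $o(1/t)$.

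**Key words.** Gradient flow, subgradient inequality, convergence rate, smoothing property, time rescaling.

**AMS subject classifications:** primary 90C25; secondary 47H20, 34G25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $f:H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous (lsc). The problem of minimizing $f$ leads, in continuous time, to the inclusion
$$x'(t)\in-\partial f(x(t)),\qquad x(0)=x_0. \tag{1.1}$$
By a *solution* we mean a continuous curve $x:[0,\infty)\to H$ with $x(0)=x_0$ that is absolutely continuous on compact subintervals of $(0,\infty)$ and satisfies the inclusion almost everywhere. Every $x_0\in\overline{\operatorname{dom}(f)}$ gives rise to exactly one solution (Brézis [2], Theorem 3.2). When $\partial f(z)$ is nonempty, we write $\partial f^0(z)$ for its element of least norm.

The main result of Güler [6] (Theorem 2.1 there) states that, for all $u\in H$ and $t>0$,
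$$f(x(t))-f(u)\le \frac{\|u-x_0\|^2}{2t}-\frac{\|u-x(t)\|^2}{2t}-\frac t2\|\partial f^0(x(t))\|^2. \tag{1.2}$$
This inequality contains both the $O(1/t)$ rate for the objective gap and Brézis's bounds on $\|\partial f^0(x(t))\|$.

Two proofs are given in [6]. One passes to the limit in the corresponding estimate for the proximal point algorithm [5], and needs convergence theorems for both the iterates and their subgradients. The other, which Güler attributes in essence to Brézis, works on the trajectory. It is a short calculation resting on three results from [2]:

* (a) $x(t)\in\operatorname{dom}(\partial f)$ and $d^+x(t)/dt=-\partial f^0(x(t))$ for every $t>0$;
* (b) $f(x(t))$ is locally absolutely continuous for $t>0$ and obeys the energy identity $d^+f(x(t))/dt=-\|d^+x(t)/dt\|^2$;
* (c) $\|d^+x(t)/dt\|$ is nonincreasing.

The same calculation can be arranged to show that
$$t\,(f(x(t))-f(u))+\tfrac12\|x(t)-u\|^2+\tfrac{t^2}2\|\partial f^0(x(t))\|^2$$
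is a Lyapunov function; see Daneri and Savaré [3], Corollary 1.4, for $f$ of class $C^2$. This form also relies on (b) and (c). For the extension to metric spaces, see [3], Theorem 2.6, and Muratori and Savaré [7], Theorem 3.5.

Our aim is to prove (1.2) directly from the definition of a solution, with none of (a)–(c). We differentiate the squared distance between $x(ts)$ and $x((t+h)s)$ with respect to $s$. The two curves start together, and the subgradient inequality controls how fast they separate. One integration then gives a finite difference form of (1.2) with the correct constants.

Rescaling time is not a new device. Bénilan and Crandall [1] used it to obtain regularizing effects for homogeneous operators. Closest to our argument, Erbar, Kuwada and Sturm [4], Theorem 2.19, compare two gradient flows run at different speeds to prove an expansion bound for $(K,N)$-convex functions. Our contribution is the observation that such a comparison, made between a trajectory and itself, yields (1.2) for every proper lsc convex $f$. We are not aware of an earlier proof along these lines.

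## 2 Convergence rate estimates

We begin with the main estimate.

**Theorem 2.1.** *Let $x$ be a solution of* (1.1). *Then, for every $t>0$, the set $\partial f(x(t))$ is nonempty and* (1.2) *holds for all $u\in H$.*

*Proof.* Put $\varphi(s)=f(x(s))$. This function is lsc, hence measurable and bounded below on bounded intervals. For almost every $s>0$, the inclusion says that
$$\langle x'(s),x(s)-z\rangle\le f(z)-\varphi(s)\qquad\text{for all } z\in H. \tag{2.1}$$
Taking $z=u\in\operatorname{dom}(f)$ and integrating, we get
$$\frac1{b-a}\int_a^b\varphi\;\le\; f(u)+\frac{\|u-x(a)\|^2-\|u-x(b)\|^2}{2(b-a)},\qquad 0\le a<b, \tag{2.2}$$
where the case $a=0$ follows by letting $a\downarrow0$. In particular, $\varphi$ is integrable on bounded intervals.

Now fix $t,h>0$. Apply (2.1) at time $(t+h)s$ with $z=x(ts)$, and at time $ts$ with $z=x((t+h)s)$. Adding the two inequalities with weights $t+h$ and $t$ gives, for almost every $s$,
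$$\frac{d}{ds}\,\frac12\|x((t+h)s)-x(ts)\|^2\le h\,\big[\varphi(ts)-\varphi((t+h)s)\big]. \tag{2.3}$$
The distance on the left tends to $0$ as $s\downarrow0$, so integration over $0<s<1$ yields
$$\frac12\|x(t+h)-x(t)\|^2\le h\left[\frac1t\int_0^t\varphi-\frac1{t+h}\int_0^{t+h}\varphi\right]=\frac{h^2}{t+h}\left[\frac1t\int_0^t\varphi-\frac1h\int_t^{t+h}\varphi\right].$$
Write $q_h=(x(t)-x(t+h))/h$ and bound the mean of $\varphi$ over $[0,t]$ by (2.2). We obtain
$$\frac1h\int_t^{t+h}\varphi+\frac{t+h}2\|q_h\|^2\le f(u)+\frac{\|u-x_0\|^2-\|u-x(t)\|^2}{2t}. \tag{2.4}$$

It remains to let $h\downarrow0$. Since $\varphi$ is lsc, $\liminf h^{-1}\int_t^{t+h}\varphi\ge\varphi(t)>-\infty$. Thus (2.4) shows that $\varphi(t)$ is finite and that $q_h$ stays bounded, so $q_h$ converges weakly to some $q$ along a sequence $h_n\downarrow0$. For any $z\in\operatorname{dom}(f)$, inequality (2.2) on $[t,t+h]$ reads
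$$\frac1h\int_t^{t+h}\varphi\le f(z)+\Big\langle q_h,\ \frac{x(t)+x(t+h)}2-z\Big\rangle .$$
In the limit, $f(x(t))\le f(z)+\langle q,x(t)-z\rangle$, that is, $q\in\partial f(x(t))$. Hence $\|\partial f^0(x(t))\|\le\|q\|\le\liminf\|q_{h_n}\|$, and (2.4) gives (1.2) for $u\in\operatorname{dom}(f)$. For other $u$, the left side of (1.2) is $-\infty$. □

The remaining results are known consequences. We include them to show that the second theorem of [6] also follows without (a)–(c). If $x$ is a solution, then so is $x(s+\cdot)$, with initial point $x(s)$. Theorem 2.1 therefore gives, for $0\le s<t$ and $u\in H$,
$$f(x(t))-f(u)\le\frac{\|u-x(s)\|^2-\|u-x(t)\|^2}{2(t-s)}-\frac{t-s}2\|\partial f^0(x(t))\|^2. \tag{2.5}$$

**Corollary 2.2.** *Every solution of* (1.1) *satisfies*
$$f(x(t))+(t-s)\|\partial f^0(x(t))\|^2\le f(x(s)),\qquad 0<s<t.$$

*Proof.* Add the cases $u=x(s)$ and $u=x(t)$ of (2.5). □

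**Theorem 2.3.** *Let $x$ be a solution of* (1.1), *and suppose that $f$ has a minimizer $x^*$. Then, with the conventions $1/0=\infty$ and $1/\infty=0$,*
$$f(x(t))-f(x^*)\le\left(\int_0^t\|x(s)-x^*\|^{-2}\,ds\right)^{-1},\qquad t>0. \tag{2.6}$$
*Moreover, $f(x(t))-f(x^*)=o(1/t)$ as $t\to\infty$.*

*Proof.* Set $g(s)=f(x(s))-f(x^*)$ and $r(s)=\|x(s)-x^*\|$. For (2.6) we follow [6], with Corollary 2.2 replacing the energy identity.

We may assume $g(t)>0$. By the corollary, $g$ is nonincreasing, so $g$ and $r$ are positive on $(0,t]$. The subgradient inequality gives $g(b)\le\|\partial f^0(x(b))\|\,r(b)$. Using the corollary again, we find for $0<a<b\le t$ that
$$\frac{g(b)^{-1}-g(a)^{-1}}{b-a}\ge\frac{\|\partial f^0(x(b))\|^2}{g(a)g(b)}\ge\frac{g(b)}{g(a)}\,r(b)^{-2}.$$
Letting $a\uparrow b$ shows that $(1/g)'\ge r^{-2}$ wherever $1/g$ is differentiable. Since $1/g$ is positive and nondecreasing, Lebesgue's theorem on monotone functions gives
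$$\frac1{g(t)}\ge\int_0^t(1/g)'\ge\int_0^t r^{-2},$$
which is (2.6).

Finally, (2.5) with $u=x^*$ gives $0\le2(t-s)g(t)\le r(s)^2-r(t)^2$. Thus $r^2$ decreases to a limit, and $t\,g(t)\le r(t/2)^2-r(t)^2\to0$. □

In [6], Theorem 2.5, this result is stated under the assumption that $x(t)$ converges strongly to $x^*$. It is known that the rate $o(1/t)$ does not need this assumption; see Siegel and Wojtowytsch [8], Corollary 2.4, for differentiable $f$.

## 3 Discussion

The proof of Theorem 2.1 and the direct proof in [6] both start from (2.2). They differ in how they reach
$$f(x(t))+\frac t2\|\partial f^0(x(t))\|^2\le\frac1t\int_0^t f(x(s))\,ds .$$
The earlier proof differentiates $f(x(s))$ by (b), multiplies by $s$, integrates by parts, and estimates the result by (c) and (a). Here all these steps are replaced by (2.3), which is the subgradient inequality used twice. Only squared distances are ever differentiated. Nothing is lost: when $f$ is affine, (2.1)–(2.4) and (1.2) are all equalities.

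When $f$ is $C^2$, facts (a)–(c) are immediate, and the Lyapunov calculation is equally short. The saving occurs in the generality of the theorem, where (b) requires a chain rule for nonsmooth, extended-valued convex functions, and (a) and (c) require a separate regularity argument. The last paragraph of our proof is there only to avoid quoting (a). A reader who grants (a), as [6] does, can simply let $h\downarrow0$ in (2.4).

The construction of solutions for initial points outside $\operatorname{dom}(\partial f)$ itself uses estimates of the type (1.2). The Appendix shows that our proof does not depend on that construction.

## 4 Appendix

For $x_0\in\operatorname{dom}(\partial f)$, the general theory of maximal monotone operators provides a Lipschitz solution $S(t)x_0$ of (1.1), and $\|S(t)x_0-S(t)y_0\|\le\|x_0-y_0\|$ for any two such initial points ([2], Theorem 3.1). The semigroup extends by continuity to $\overline{\operatorname{dom}(\partial f)}=\overline{\operatorname{dom}(f)}$. Each trajectory of the extended semigroup is thus a uniform limit of solutions. The next statement applies to it without prior knowledge of any smoothing property.

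**Proposition 4.1.** *Let $x_n$ be solutions of the inclusion in* (1.1) *that converge to a curve $x$ uniformly on bounded intervals. Then the conclusion of Theorem 2.1 holds for $x$, with $x_0=x(0)$.*

*Proof.* Any subgradient provides a continuous affine minorant of $f$. Hence the functions $f(x_n(\cdot))$ are bounded below on bounded intervals, uniformly in $n$. By lower semicontinuity and Fatou's lemma,
$$\int_a^b f(x(s))\,ds\le\liminf_{n\to\infty}\int_a^b f(x_n(s))\,ds .$$
So (2.2) and (2.4) pass from $x_n$ to $x$. The last paragraph of the proof of Theorem 2.1 uses only these two inequalities, the continuity of $x$ and the lower semicontinuity of $f$, and it applies unchanged. □
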